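# Optimal Auctioneer Regret for Truthful Auctions with Learning Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much revenue a truthful auction must lose when bidders with persistent values learn how to bid. Aggarwal, Gupta, Perlroth and Velegkas (2024) measure this loss against the second-highest value and call it *auctioneer regret*. For a single auction repeated $T$ times they prove an upper bound of $\widetilde O(T^{3/4})$, and they give a nearly matching lower bound when one bidder is truthful from the start. We show that the exponent $3/4$ can be beaten when all bidders learn. If they run multiplicative weights with rates of order $1/\sqrt T$, one fixed truthful auction has regret $O(T^{2/3})$, and this is optimal when the rates are known only up to a large enough constant factor. We then turn to arbitrary learners with average regret $\rho$ on a bid grid of width $1/\Delta$. Here the optimal auctioneer regret is $\Theta\big(T(\sqrt\rho+\min\{\Delta^2\rho,\rho^{1/3}\})\big)$, with absolute constants, for every number of bidders. If the learners are also mean-based, varying the auction over time removes exactly the term $\sqrt\rho$.

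## 1 Introduction

A truthful auction gives each bidder a dominant strategy, but a learning algorithm need not find it. Kolumbus and Nisan (2022) showed that in repeated second-price auctions (SPA), a runner-up who uses the Multiplicative Weights Update (MWU) algorithm stops learning once it stops winning. It underbids from then on, and the seller loses revenue in every round.

Aggarwal, Gupta, Perlroth and Velegkas (2024), henceforth AGPV, repair this by running a strictly truthful auction with a small probability $q$. Learning then takes about $\sqrt T/q$ rounds, while the randomization costs about $qT$. Balancing the two gives regret $\widetilde O(T^{3/4})$. They also obtain $\widetilde O(\sqrt T)$ with a schedule of auctions fixed in advance. Both bounds require mean-based learners and grow polynomially with the size of the grid. Is this balance the best that a fixed auction can do, and which of these restrictions are necessary?

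We answer both questions in the model of AGPV.

### 1.1 Our Results and Techniques

The table summarizes the results for $n$ bidders. In the last three rows the learners have parameter $\rho=T^{-1/2}$, we write $\Psi=\min\{\Delta^2\sqrt T,\,T^{5/6}\}$, and our constants are absolute.

| Bidders | Policy | AGPV upper bound | This paper |
|---|---|---|---|
| MWU ($n,\Delta$ fixed) | constant | $\widetilde O(T^{3/4})$ | $\Theta(T^{2/3})$ |
| MWU ($n,\Delta$ fixed) | schedule | $\widetilde O(\sqrt T)$ | $\Theta(\sqrt T\log T)$ |
| mean-based no-regret | constant | $O(\Delta^{3/2}T^{3/4})$ for $n=2$ | $\Theta(T^{3/4}+\Psi)$ |
| mean-based no-regret | schedule | $O(n\Delta^2\sqrt T)$ | $\Theta(\Psi)$ |
| any no-regret | either | none | $\Theta(T^{3/4}+\Psi)$ |

**Beating $T^{3/4}$ with One Auction.** On a grid, a truthful auction may charge the minimum winning bid, which can be one step above the second-highest bid. When the top value is unique, this surplus repays the cost of slow learning. The hard case is a tie at the top, where there is no surplus. In Section 3 we make two tied bidders teach each other. One is kept almost indifferent between its value and the next lower bid. Its lower bid costs the seller little, and it gives the other bidder a reason to be truthful. Our lower bound shows that every fixed auction faces the same trade-off.

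**Arbitrary No-Regret Learners.** In Section 4 we drop the mean-based assumption. The seller needs only two bids near the second-highest value, whoever places them. We direct the randomization at that goal, which removes the dependence on $n$. The resulting bound never exceeds $O(T\rho^{1/3})$, however fine the grid. We prove matching lower bounds in all parameters.

### 1.2 Related Work

The closest work is AGPV. We take from it the model, the benchmark, the staircase auction and the use of a training phase followed by SPA. Our results improve their Proposition 5.1, Theorem 5.3 and Proposition 5.4. Remark 3.4 explains the relation to their Proposition 5.2.

That a weakly dominated action can survive when the actions punishing it die out first is classical for replicator dynamics (Weibull, 1995). It drives the analysis of SPA by Kolumbus and Nisan (2022) and the study of learning rates by AGPV, and our $T^{2/3}$ lower bound quantifies it. Mean-based learners were introduced by Braverman et al. (2018). They and Cai et al. (2023) study revenue when values are redrawn in each round. In that setting, Feng et al. (2021) prove convergence to truthful bidding after an exploration phase.

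Mixing in a strictly truthful mechanism is a known device (Nissim et al., 2012; Escudé and Sinander, 2018). The quadratic penalty created by a uniformly random price appears in Fiat et al. (2013). Lin and Chen (2024) prove a loss of order $\sqrt\rho$ for a principal facing one learner without private information. Our $\sqrt\rho$ lower bound uses their idea that a learner can spend its regret on a few rounds that are costly to the principal.

Revenue bounds based on deviations of the two strongest bidders are familiar from first-price auctions (Feldman et al., 2016). Recent work gives rates for that format (Ipsen and Skoulakis, 2026; arXiv:2612.11418). Those results concern a non-truthful auction and require small *swap* regret.

## 2 Model

One item is sold in each of $T$ rounds to $n\ge2$ bidders. Let $\Delta\ge2$, $h=1/\Delta$ and $B_\Delta=\{0,h,\dots,1\}$. Bidder $i$ has a persistent value $v_i\in B_\Delta$, and $v_{(2)}$ is the second-highest value. As in AGPV, bids lie in $B_\Delta$ and never exceed the bidder's value.

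An auction has allocation probabilities $x_i(\mathbf b)$, summing to at most one, and expected payments $p_i(\mathbf b)$. Bidder $i$'s utility is $u_i(\mathbf b)=v_ix_i(\mathbf b)-p_i(\mathbf b)$. The auction is *truthful* if, for all values and opposing bids, bidding one's value maximizes utility and yields nonnegative utility.

The seller commits in advance to a *schedule* $A_1,\dots,A_T$ of truthful auctions. The policy is *constant* if they are all equal. Its *auctioneer regret* is
$$\mathrm{Reg}=T\,v_{(2)}-\mathbf E\sum_{t=1}^T\sum_i p_i^t(\mathbf b^t).$$

The *gap* of a bid $a$ and its cumulative gap are
$$g_i(a;\mathbf b_{-i})=u_i(v_i,\mathbf b_{-i})-u_i(a,\mathbf b_{-i})\ge 0,\qquad G_i^t(a)=\sum_{s<t}g_i^s(a;\mathbf b^s_{-i}).$$
The truthful bid is always best in hindsight, so the standard definitions take the following form.

**Definition 2.1 (Learners).**

- *MWU with rate $\eta_i$* bids $a\le v_i$ with probability proportional to $e^{-\eta_iG_i^t(a)}$, independently of the other bidders given the past.
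- A learner is *$\rho$-no-regret* if $\mathbf E\sum_t g_i^t(b_i^t;\mathbf b_{-i}^t)\le\rho T$.
- A learner is *$\rho$-mean-based* if it plays each bid with $G_i^t(a)>\rho T$ with probability at most $\rho$.

The last two properties must hold for all truthful schedules and all opponents.

## 3 Constant Auctions with MWU Bidders

In this section $n$, $\Delta$ and $K\ge1$ are fixed, and asymptotic notation hides constants depending on them. Rates are *$K$-admissible* if each lies in $[1/(K\sqrt T),\,K/\sqrt T]$. For suitable $K$ this includes the common rate $\sqrt{\log\Delta/T}$ used by AGPV.

**Definition 3.1 (Ordered Auctions).** Let $m_i=\max_{k\ne i}b_k$. Bidder $i$ is *blocked* if some $k<i$ bids $m_i$. Its threshold $\theta_i$ is $m_i+h$ if it is blocked and $m_i$ otherwise. The auction $F$ sells to the unique bidder with $b_i\ge\theta_i$, at price $\theta_i$. The auction $\bar F$ is the same with the order of the bidders reversed.

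Thus $F$ breaks ties toward low indices and charges the minimum winning bid. It remains truthful if the price is replaced by any number in $[\theta_i-h,\theta_i]$ that does not depend on $b_i$. If the top bid is unique, the winner is blocked in at least one of $F$ and $\bar F$.

We also use AGPV's staircase auction $S$, which offers a uniformly random bidder a uniformly random price in $[0,1]$. In $S$, bid $a$ has gap $(v_i-a)^2/(2n)$.

For a large constant $L$, set $q=T^{-1/3}$ and $\alpha_i=L^iT^{-1/6}$. Let $F'$ be $F$ with a rebate of $\alpha_ih$ to a blocked winner $i$. Our auction is the mixture
$$A^\star=(1-\alpha_1-q)\,F'+\alpha_1\bar F+q\,S.$$

**Theorem 3.2 (Regret of a Constant Auction).** There is $L=L(n,\Delta,K)$ such that the following holds for all large $T$. The auction $A^\star$ is truthful, and for all values and all MWU bidders with $K$-admissible rates,
$$\mathrm{Reg}=O(T^{2/3}).$$
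If the highest value is unique, then $\mathrm{Reg}\le -T^{5/6}$.

To see where the exponent comes from, take two bidders with value $v$. Only $S$ tells bidder 1 that $v$ is better than $v-h$, so it keeps bidding $v-h$ for about $\sqrt T/q$ rounds. Each such bid offers bidder 2 a rebate of order $\alpha$, so bidder 2 becomes truthful in about $\sqrt T/\alpha$ rounds. Meanwhile bidder 1 has ample time to abandon all bids below $v-h$. The total loss is of order
$$qT+\alpha\sqrt T/q+\sqrt T/\alpha,$$
and our parameters make each term of order $T^{2/3}$. The proofs for this section are in Appendix B.

**Theorem 3.3 (Lower Bound for Constant Auctions).** There is an absolute constant $K_0$ such that, for $K\ge K_0$, every constant truthful policy has $\mathrm{Reg}=\Omega(T^{2/3})$ for some values and some MWU bidders with $K$-admissible rates.

**Remark 3.4.** Proposition 5.2 of AGPV gives a $T^{3/4}$ lower bound when one bidder is truthful throughout, so it does not cover the bidders of Theorem 3.2. Its proof uses adjacent values $v_H=v_L+h$ and the inequality $p_H\le v_Lx_H$. That inequality does not follow from truthfulness on a grid, as $F$ shows. In fact, the negative regret in Theorem 3.2 persists when some bidders are truthful, so on a fixed grid hard instances must have ties. Our lower bounds use only the inequalities that define truthfulness.

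For schedules we close the logarithmic gap left by AGPV.

**Proposition 3.5 (Schedules).** Against MWU bidders with $K$-admissible rates, the optimal worst-case regret of a schedule is $\Theta(\sqrt T\log T)$. The lower bound holds even when all rates equal $1/\sqrt T$.

## 4 Revenue Maximization with Arbitrary No-Regret Bidders

All constants in this section are absolute. Assume $2/T\le\rho\le1/8$, and let
$$\psi=\min\{\Delta^2\rho,\ \rho^{1/3}\}.$$
The staircase auction divides its incentive among all $n$ bidders. We replace it with an auction that concentrates the incentive on two.

**Definition 4.1 (Queue Auction).** The auction $Q$ draws a price $r\in[0,1]$ and a position $k\in\{1,2\}$ uniformly. It lists the bidders who bid at least $r$ in order of index, and sells at price $r$ to the $k$-th, if there is one.

Whether bidder $i$ is offered the item does not depend on $b_i$, so $Q$ is truthful.

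**Theorem 4.2 (Upper Bounds).** For all $n,\Delta\ge2$:

1. Some constant truthful policy has $\mathrm{Reg}=O(T(\sqrt\rho+\psi))$ for all values and all $\rho$-no-regret learners.
2. Some schedule that changes auction at most once has $\mathrm{Reg}=O(T\psi)$ for all values and all $\rho$-mean-based, $\rho$-no-regret learners.

Part 1 makes no assumption on feedback, so it covers bandit algorithms. Its proof shows that running $Q$ with probability $q$ keeps the second-highest bid within $\sqrt{8\rho/q}$ of $v_{(2)}$ on average. Once this shortfall is at most $h/2$, the ordered auctions repay it. A small discount handles ties.

**Theorem 4.3 (Lower Bounds).** For all $n,\Delta\ge2$, in the worst case over values and learners:

1. Every schedule has regret $\Omega(T\psi)$ against $\rho$-mean-based, $\rho$-no-regret learners.
2. Every constant policy has regret $\Omega(T(\sqrt\rho+\psi))$ against the same class.
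3. Every schedule has regret $\Omega(T(\sqrt\rho+\psi))$ against $\rho$-no-regret learners.

The main difficulty is that the seller might offset underbidding by overcharging the winner. We show that a policy with regret $\varepsilon T$ can overcharge by only $O(\varepsilon+h)$ at a typical opposing bid. The proofs are in Appendix C.

**Remark 4.4.** Suppose a learner is only known to be $\delta$-mean-based, with $\delta T\ge1$. Each bid contributes at most $\delta T+1$ to its regret while the bid's cumulative gap is at most $\delta T$, and at most $\delta$ per round in expectation afterwards. So the learner is $3\Delta\delta$-no-regret, and Theorem 4.2 gives $O(T(\sqrt{\Delta\delta}+\Delta^3\delta))$. This is at least as strong as AGPV's two-bidder bound $O(T\sqrt{\Delta^3\delta})$ whenever the latter is nontrivial.

## 5 Conclusion

A fixed truthful auction can use one learner to train another, which lowers its regret against MWU from order $T^{3/4}$ to order $T^{2/3}$. Against general learners we determined the optimal regret in all parameters. Two questions about MWU remain open. The constant in Theorem 3.2 grows very quickly with $n$, and we do not know the best one. Also, Theorem 3.3 uses rates that differ by a large constant factor. For exactly equal rates, our results place the optimum for constant policies between $\sqrt T\log T$ and $T^{2/3}$.

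## A Omitted Details from Section 2

Fix a truthful auction and let $U_i(\mathbf b)=b_ix_i(\mathbf b)-p_i(\mathbf b)\ge0$. Suppressing the opposing bids, the incentive constraints for values $a\le a'$ give
$$(a'-a)\,x_i(a)\le U_i(a')-U_i(a)\le(a'-a)\,x_i(a').\tag{1}$$
In particular $x_i$ is nondecreasing. For $a\le v_i$ we have $u_i(a)=U_i(a)+(v_i-a)x_i(a)\ge0$, and hence
$$g_i(a)=U_i(v_i)-U_i(a)-(v_i-a)x_i(a)\le\min\big\{U_i(v_i),\ (v_i-a)(x_i(v_i)-x_i(a))\big\}.\tag{2}$$

In every lower bound, bidders $3,\dots,n$ have value zero. They bid zero and pay at most zero, so we omit them and take the revenue to be $p_1+p_2$. If $v_1=v_2=v$, the seller's loss at bids $b_1,b_2\le v$ is
$$\ell_v(b_1,b_2):=v-p_1-p_2=v(1-x_1-x_2)+u_1+u_2,\tag{3}$$
and all three terms on the right are nonnegative.

Write $\Pr_t$ for probability conditional on the history before round $t$. Under MWU the truthful bid has weight $1$ and every other bid has weight at most $1$. So a bidder with $m$ available bids satisfies
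$$\tfrac1m\,e^{-\eta_iG_i^t(a)}\le\Pr\nolimits_t[b_i^t=a]\le e^{-\eta_iG_i^t(a)}.\tag{4}$$

## B Omitted Details from Section 3

### Proof of Theorem 3.2

Set
$$C=3n^2K\Delta^3,\qquad \pi=(e(\Delta+1))^{-n},\qquad L=\max\{(2C+2)\Delta,\ 10K^2\Delta^2/\pi\}.$$
Take $T$ large, so that in particular $q\le\alpha_n\le1/4$. Then $A^\star$ is a mixture of truthful auctions with nonnegative payments, and $F'$ has weight at least $1/2$.

Because of $S$, every untruthful bid has gap at least $qh^2/(2n)$ in every round. Let $N$ be the expected number of rounds with $\mathbf b^t\ne\mathbf v$. By (4), with $\gamma=qh^2/(2nK\sqrt T)$,
$$N\le n\Delta\sum_{t\ge0}e^{-\gamma t}\le n\Delta(1+1/\gamma)\le CT^{5/6}.\tag{5}$$

**A unique highest value.** At the truthful profile, both $F'$ and $\bar F$ earn at least $v_{(2)}$, and the winner is blocked in at least one of them. Since $\frac12(1-\alpha_n)\ge\alpha_1$, the revenue there is at least $v_{(2)}-q+\alpha_1h$. Any other round loses at most $1$. Therefore
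$$\mathrm{Reg}\le 2N+qT-\alpha_1hT\le(2C+1-Lh)\,T^{5/6}\le-T^{5/6}.$$
This argument also applies when some bidders are always truthful.

**A tied highest value.** Let $v$ be the highest value. We may assume $v>0$. Let $W$ be the set of bidders with value $v$, and put $i=\min W$ and $j=\max W$, so $i<j$.

Suppose $b_j=v$ and $b_i\ge v-h$. If another bidder also bids $v$, then $F'$ earns $v$. Otherwise $j$ wins, is blocked by $i$, and pays $v-\alpha_jh$. At the truthful profile both $F'$ and $\bar F$ earn exactly $v$.

Let $Y_t$ and $Z_t$ count the rounds up to $t$ with $b_j<v$ and with $b_i<v-h$, respectively. The preceding observations give
$$\mathrm{Reg}\le qT+2\alpha_nN+\mathbf E[Y_T+Z_T].\tag{6}$$
The first two terms are $O(T^{2/3})$ by (5). It remains to bound $Y_T$ and $Z_T$.

In the ordered auctions, bids $v_k-h$ and $v_k$ have different outcomes for bidder $k$ only if $\theta_k=v_k$. In that case winning is worth only the rebate. Hence, for $v_k>0$,
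$$g_k(v_k-h;\mathbf b_{-k})\le q+\alpha_k\mathbf 1[m_k=v_k-h].\tag{7}$$

Let $D=\sqrt T\ln T$. Let $\mathcal E$ be the event that, for every set $E$ of bid profiles and every $t\le T$,
$$\Big|\sum_{s\le t}\big(\mathbf 1[\mathbf b^s\in E]-\Pr\nolimits_s[\mathbf b^s\in E]\big)\Big|\le D.$$
The number of sets $E$ does not depend on $T$. By the Azuma–Hoeffding inequality and a union bound, $\mathcal E$ fails with probability at most $1/T$ for large $T$. Failure contributes at most $2$ to (6), so we fix a sample path in $\mathcal E$.

**Claim B.1.** Fix a bidder $k$, a bid $a\le v_k$, a set $E$ of profiles and $\lambda\in(0,1]$. Suppose that $\eta_kg_k(a';\mathbf b_{-k})\ge\lambda$ for all $a'<a$ and $\mathbf b\in E$, and that $\Pr_s[\mathbf b^s\in E]\ge\pi$ for all $s\le\sigma$. Let $X_t$ count the rounds up to $t$ with $b_k<a$. Then
$$X_\sigma\le X^*:=\frac{2\Delta}{\pi\lambda}+\frac{3D}{\pi},\qquad X_T\le X^*+T\Delta e^{-\lambda(\pi\sigma-D)}.$$

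*Proof.* At least $\pi\min\{t-1,\sigma\}-D$ of the rounds before $t$ lie in $E$. By (4),
$$\Pr\nolimits_t[b_k^t<a]\le\min\big\{1,\ \Delta e^{-\lambda(\pi\min\{t-1,\sigma\}-D)}\big\}.$$
The first $\lceil D/\pi\rceil$ of these terms sum to at most $D/\pi+1$. The other terms with $t\le\sigma$ sum to at most $\Delta/(1-e^{-\pi\lambda})\le2\Delta/(\pi\lambda)$. Each term with $t>\sigma$ is at most $\Delta e^{-\lambda(\pi\sigma-D)}$. On $\mathcal E$, the count exceeds the sum of these probabilities by at most $D$. ∎

*Bounding $Z_T$.* If $v=h$, then $Z_T=0$, so let $v\ge2h$. Let $E$ consist of the profiles in which each $k\ne i$ bids $\max\{v_k-h,0\}$. In such a profile, bidders before $i$ bid at most $v-2h$, and $m_i=b_j=v-h$. So $\theta_i=v-h$, and each bid of $i$ below $v-h$ has gap at least $h/2$. We may therefore take $\lambda=h/(2K\sqrt T)$.

Let $\sigma=\lfloor\sqrt T/(2K\alpha_n)\rfloor=\Theta(T^{2/3})$. By (7), $\eta_kG_k^t(v_k-h)\le1$ for all $t\le\sigma$ and all $k$ with $v_k>0$. By (4) and independence, $E$ has conditional probability at least $\pi$ in these rounds. Since $\lambda(\pi\sigma-D)=\Omega(T^{1/6})$, Claim B.1 gives $Z_T=O(\sqrt T\log T)$.

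*Bounding $Y_T$.* Now let $E$ consist of the profiles in which every bidder in $W\setminus\{j\}$ bids $v-h$. In such a profile $m_j=v-h$ and $j$ is blocked, so each bid of $j$ below $v$ has gap at least $\alpha_jh/2$. Take $\lambda=\alpha_jh/(2K\sqrt T)$. For large $T$,
$$X^*\le\frac{5K\Delta^2\sqrt T}{\pi\alpha_j}=O(T^{2/3}).$$

We show by induction that $\Pr_t[\mathbf b^t\in E]\ge\pi$ for all $t\le\sigma:=\lfloor T^{3/4}\rfloor$. If this holds before round $t$, then Claim B.1 gives $Y_{t-1}\le X^*$. For $k\in W\setminus\{j\}$, the indicator in (7) vanishes unless $b_j<v$. Also $\alpha_k\le\alpha_j/L$. Hence
$$\eta_kG_k^t(v-h)\le\frac K{\sqrt T}\,(qt+\alpha_kX^*)\le KT^{-1/12}+\frac{5K^2\Delta^2}{\pi L}\le1.$$
By (4) and independence, this completes the induction. Since $\lambda(\pi\sigma-D)=\Omega(T^{1/12})$, Claim B.1 gives $Y_T\le X^*+1=O(T^{2/3})$. Substituting into (6) proves the theorem. ∎

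### Proof of Theorem 3.3

Let $H=320$ and $K_0=H^5$. We measure values and money in units of $h$, which multiplies regret by $\Delta$ and learning rates by $h$. In these units we use only the ties $v_1=v_2=v\in\{1,2\}$ and the rates
$$\eta_2=h/\sqrt T,\qquad \eta_1=\kappa\eta_2,\qquad \kappa\in\{H,H^3,H^5\}.$$
Each bidder has at most three bids, and all gaps are at most $2$.

Let $\mathcal R$ be the largest regret among these six instances. We may assume that $T$ is large and that $\mathcal R\le T^{2/3}/(180H^5)$. By (4), each bidder is truthful with conditional probability at least $1/3$. Losses at a tie are nonnegative by (3), so
$$\ell_v(v,v)\le\varepsilon:=9\mathcal R/T\qquad(v=1,2).\tag{8}$$
With $\tau=\lfloor T^{5/6}\rfloor$ we have $\eta_i\tau\varepsilon\le1/20$.

**Choosing the value.** We claim that for some $v\in\{1,2\}$, after possibly exchanging the names of the bidders:

- (a) $\ell_v(v,b)\ge1/4$ for all $b<v$;
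- (b) if $v=2$, then $g_1(0;b)\ge1/4$ for $b\in\{0,1\}$.

To allow this exchange, we let $\mathcal R$ also cover the six instances with the two rates swapped.

If $\ell_1(1,0)\ge1/4$ or $\ell_1(0,1)\ge1/4$, take $v=1$. Otherwise take $v=2$, and name the bidders so that $x_1(1,1)\ge x_2(1,1)$. By (1) and (2), at value $2$ we have
$$g_1(0;b)\ge x_1(1,b)-x_1(0,b).$$
For $b=1$, equations (1), (3) and (8) give $x_1(1,1)\ge(1-\varepsilon)/2$ and $x_1(0,1)\le U_1(1,1)\le\varepsilon$. For $b=0$, we have $x_1(1,0)\ge p_1(1,0)\ge1-\ell_1(1,0)>3/4$ and $x_1(0,0)\le U_1(1,0)\le\ell_1(1,0)<1/4$. This proves (b). Then (a) follows from $\ell_2(2,b)\ge U_1(2,b)\ge g_1(0;b)$.

**Choosing the rates.** Put $a=v-1$. We choose $\kappa$ so that, for each $b<v$,
$$\eta_1g_1(a;b)\ge H\eta_2g_2(b;a)\quad\text{or}\quad\eta_2g_2(b;a)\ge H\eta_1g_1(a;b).\tag{9}$$
For fixed $b$, the values of $\kappa$ violating (9) form an open interval $(r/H,rH)$ or the empty set. This excludes at most one of our three candidates. There are at most two values of $b$, so some candidate remains.

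**A learning budget.** Fix this instance. Let $M(b_1,b_2)$ be the expected number of occurrences of $(b_1,b_2)$ in the first $\tau$ rounds, with marginals $M_1$ and $M_2$. Conditional independence gives $M(v,b)\ge M_2(b)/3$ and $M(b,v)\ge M_1(b)/3$. Define
$$\lambda_i(\mathbf b)=\eta_iM(\mathbf b)\,g_i(b_i;b_{-i}),\qquad\Lambda_i(c)=\sum_{\mathbf b:\,b_i=c}\lambda_i(\mathbf b).$$

**Claim B.2.** For every bid $c$, $\Lambda_i(c)\le2$. If $\Lambda_i(c)\le1/6$, then $M_i(c)\ge\tau/6$.

*Proof.* Let $w_t=e^{-\eta_iG_i^t(c)}$ and $y_t=\eta_ig_i(c;b_{-i}^t)\le1$. Then $y_tw_t/2\le w_t-w_{t+1}\le y_tw_t$. Put $\Gamma=\mathbf E\sum_{t\le\tau}y_tw_t$. By (4) and conditional independence, $\Gamma/3\le\Lambda_i(c)\le\Gamma$. Telescoping gives $\Gamma\le2$, and also $\mathbf Ew_t\ge1-\Gamma$ for $t\le\tau$. If $\Lambda_i(c)\le1/6$, then $\mathbf Ew_t\ge1/2$, and (4) finishes the proof. ∎

By (2), (3) and (8), gaps against a truthful opponent are at most $\varepsilon$. Thus $\lambda_2(v,b)\le1/20$ for all $b$, and $\lambda_1(a,v)\le1/20$.

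**Bidder 2 must learn from the bid $a$.** Fix $b<v$. By (a), $\mathcal R\ge M(v,b)/4$, so
$$M_2(b)\le12\mathcal R<\tau/6.\tag{10}$$
Claim B.2 then gives $\Lambda_2(b)>1/6$. If $v=2$, then (b) and $\lambda_1(0,b)\le2$ imply $M(0,b)\le8/\eta_1$, so $\lambda_2(0,b)\le16/\kappa\le1/20$. For either value of $v$ we conclude that
$$\lambda_2(a,b)>\tfrac16-\tfrac2{20}=\tfrac1{15}\qquad\text{for all }b<v.\tag{11}$$

**The bid $a$ survives.** The first alternative in (9) would give $\lambda_1(a,b)>H/15>2$, which is impossible. So the second holds, and $\lambda_1(a,b)\le2/H$ for all $b<v$. Hence $\Lambda_1(a)\le4/H+1/20<1/6$. By Claim B.2, $M(a,v)\ge\tau/18$.

**The bid $a$ is costly.** By (2), (3), (10) and (11),
$$\ell_v(a,v)\ge U_2(a,v)\ge g_2(0;a)\ge\frac1{15\,\eta_2M(a,0)}\ge\frac1{180\,\eta_2\mathcal R}.$$
Since $\mathcal R\ge M(a,v)\,\ell_v(a,v)$, we obtain $\mathcal R^2\ge\tau/(3240\,\eta_2)=\Omega(T^{4/3})$. ∎

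### Proof of Proposition 3.5

We return to the original units. The upper bound uses AGPV's schedule: run $S$ for $\lceil2nK\Delta^2\sqrt T\ln T\rceil$ rounds, then SPA. By (4), each later round is untruthful with probability at most $n\Delta/T$.

For the lower bound, take $v_1=v_2=h$ and rates $1/\sqrt T$, and let $\mathcal R$ be the regret. Each bidder is truthful with conditional probability at least $1/2$. By (2), $\mathbf E\,g_i^t(0;b_{-i}^t)\le2\,\mathbf E\,u_i^t(\mathbf b^t)$. Summing and using (3) gives $\mathbf E[G_1^t(0)+G_2^t(0)]\le2\mathcal R$ for every $t$.

By (4) and Jensen's inequality, both bidders bid zero in round $t$ with probability at least $\frac14e^{-2\mathcal R/\sqrt T}$. Such a round loses at least $h$, so
$$\mathcal R\ge\tfrac{hT}4\,e^{-2\mathcal R/\sqrt T}.$$
For large $T$ this is incompatible with $\mathcal R\le\frac18\sqrt T\ln T$. ∎

## C Omitted Details from Section 4

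### Proof of Theorem 4.2

Write $v=v_{(2)}$. All payments below are nonnegative, so we may assume $v>0$.

**Part 1.** For $\xi\in[0,h]$, let $F_\xi$ and $\bar F_\xi$ be the ordered auctions with price $\max\{\theta_i-\xi,0\}$. For $q\le1/2$, run
$$\tfrac{1-q}2\,F_\xi+\tfrac{1-q}2\,\bar F_\xi+q\,Q.$$
Let $i,j$ be two bidders with the highest values, $v_i\ge v_j=v$. Let $\mathbf b$ be the bid profile in a uniformly random round, $s\le v$ its second-highest bid, and $g$ the sum of the gaps of $b_i$ and $b_j$. The no-regret property gives $\mathbf Eg\le2\rho$. Each component of the mixture, and each realization of the randomness in $Q$, contributes nonnegatively to $g$.

At a price $r\in(s,v)$, at most one bidder accepts. So one of $i,j$ declines, although a truthful bid would put it first or second in the queue. It forgoes at least $(v-r)/2$. Integrating over $r$ gives $g\ge q(v-s)^2/4$, and hence
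$$\mathbf E[v-s]\le\sqrt{8\rho/q}.\tag{12}$$
A unique top bidder is blocked in at least one order, so
$$\frac{\mathrm{Reg}}T\le q+\xi+(1-q)\Big(\mathbf E[v-s]-\frac h2\Pr[\text{the top bid is unique}]\Big).\tag{13}$$

If $32\Delta^2\rho>\rho^{1/3}$, take $q=\rho^{1/3}$ and $\xi=0$. Then $\mathrm{Reg}/T\le4\rho^{1/3}=O(\psi)$.

Otherwise take $q=32\Delta^2\rho$ and $\xi=\sqrt\rho\le h$. Now (12) gives $\mathbf E[v-s]\le h/2$. Call the round *bad* if either $v_i=v$ and $s<v$, or $v_i>v$ and the top bid is tied. In a bad round, one of $i,j$ loses an ordered auction in which its threshold is at most its value. There are three cases.

- If $v_i=v$ and nobody bids $v$, all thresholds are at most $v$, and one of $i,j$ loses.
- If $v_i=v$ and only bidder $k$ bids $v$, choose a bidder in $\{i,j\}\setminus\{k\}$. It loses, and its threshold is $v$ in the order where it precedes $k$.
- If $v_i>v$ and the top bid is tied, the two orders have different winners. So $i$ loses in one of them, and its threshold is at most $v+h\le v_i$.

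Thus $g\ge\frac{1-q}2\xi\ge\xi/4$ in a bad round, and $\Pr[\text{bad}]\le8\sqrt\rho$.

The expression in parentheses in (13) is at most $\Pr[\text{bad}]$. When $v_i=v$, this holds because $s=v$ in every round that is not bad. When $v_i>v$, the expression is at most $\frac h2-\frac h2(1-\Pr[\text{bad}])$. Therefore
$$\mathrm{Reg}/T\le32\Delta^2\rho+9\sqrt\rho=O(\psi+\sqrt\rho).$$

**Part 2.** If $\psi=\rho^{1/3}$, Part 1 already gives $O(T\psi)$. Otherwise run $Q$ for $T_0=\min\{T,\lfloor4\Delta^2\rho T\rfloor+1\}$ rounds, and then SPA.

Consider the two lowest-indexed bidders with value at least $v$. At prices $r\in(v-h,v)$, only bidders with value at least $v$ can accept. So each of these two is first or second in the queue whenever it accepts. Each of their bids below $v$ therefore has gap at least $\frac12\int_{v-h}^v(v-r)\,dr=h^2/4$ in every round of $Q$.

In every SPA round these bids have cumulative gap above $\rho T$. Both bidders then bid at least $v$, except with probability at most $2\Delta\rho$. Hence $\mathrm{Reg}\le T_0+2\Delta\rho T\le7\Delta^2\rho T$. ∎

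### Proof of Theorem 4.3

Bidder 1 always bids truthfully. Bidder 2 follows a *script* $(b,J)$, where $b\le v_2$ and $J\subseteq\{1,\dots,T\}$. In a round of $J$ it bids $b$, provided that the gaps of its past bids sum to at most $\rho T-1$. In all other cases it bids truthfully.

Gaps are at most $1$, so this learner is $\rho$-no-regret. If $J$ is an initial segment, it is also $\rho$-mean-based: whenever it plays an untruthful $b$, it has played $b$ in every earlier round, so $G_2^t(b)\le\rho T$. The script is completed if $|J|\le\rho T$, or if the gaps of $b$ over $J$ sum to at most $\rho T/2$.

Let $\varepsilon T$ be the worst-case regret of the policy against the class in question. Each class contains truthful bidding.

**Ties.** Let $z=\lfloor\Delta/2\rfloor/\Delta\in[1/3,1/2]$. In any truthful auction, individual rationality gives $\ell_z(z,0)\ge z(1-x_1(z,0))$. By (1) and (3), $\ell_1(1,0)\ge U_1(1,0)\ge(1-z)x_1(z,0)$. Adding these,
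$$\ell_z(z,0)+\ell_1(1,0)\ge z\ge1/3.$$
Losses at ties are nonnegative. So if the script $(0,J)$ is completed at both value profiles $(z,z)$ and $(1,1)$, then $\varepsilon T\ge|J|/6$. Taking $J$ to be the first $\lfloor\rho T\rfloor$ rounds gives, in all three parts,
$$\varepsilon\ge\rho/12.\tag{14}$$

For Parts 2 and 3, suppose that $\varepsilon\le\sqrt\rho/8$. Let $J$ be the $\lceil\sqrt\rho\,T\rceil$ rounds in which $\ell_z^t(z,z)+\ell_1^t(1,1)$ is smallest. For a constant policy we take $J$ to be an initial segment. Truthful bidders show that this quantity averages at most $2\varepsilon$ over all rounds. By (2) and (3), at either tie the gaps of bid $0$ over $J$ sum to at most $2\varepsilon|J|\le\rho T/2$. The script is completed, so $\varepsilon\ge\sqrt\rho/6$, a contradiction. Hence $\varepsilon>\sqrt\rho/8$ in Parts 2 and 3.

It remains to prove $\varepsilon=\Omega(\psi)$ using mean-based learners. This follows from
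$$\varepsilon(\varepsilon+h)^2=\Omega(\rho),\tag{15}$$
by considering the cases $\varepsilon\le h$ and $\varepsilon>h$. If $\varepsilon+h>1/420$, then (14) implies (15). So assume $\varepsilon+h\le1/420$.

**The lower bid rarely wins.** From now on $x,p,U$ refer to the truthful auction $\frac1T\sum_tA_t$, and $\mathrm{Rev}=p_1+p_2$. Truthful bidders show that $\mathrm{Rev}(a,b)\ge\min\{a,b\}-\varepsilon$ for all $a,b$. By (3), $U_2(a,a)\le\varepsilon$. Then (1) gives
$$h\sum_{b<a}x_2(a,b)\le\varepsilon\ \text{ for all }a,\qquad x_2(1,b)\le4\varepsilon\ \text{ for }b\le3/4.\tag{16}$$

**The winner cannot be overcharged by much.** Let $I=B_\Delta\cap[1/4,1/2]$, so $|I|\ge\Delta/5$. Fix $b\in I$ and define $Y(b)=h\sum_{a>b}x_2(a,b)$. For $a\ge b$, the revenue bound gives
$$a\,x_1(a,b)\ge U_1(a,b)+b-\varepsilon-b\,x_2(a,b).$$
Combining this with $U_1(a+h,b)\ge U_1(a,b)+hx_1(a,b)$, we get for $b\le a<1$
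$$\frac{U_1(a+h,b)}{a+h}\ge\frac{U_1(a,b)}a+\big(b-\varepsilon-b\,x_2(a,b)\big)\Big(\frac1a-\frac1{a+h}\Big).$$
Sum over $a=b,\dots,1-h$, using $\frac1a-\frac1{a+h}\le h/b^2$ and $x_2(b,b)\le1$. This yields
$$U_1(1,b)\ge1-b-\frac{\varepsilon+h+Y(b)}b.$$
Since $\mathrm{Rev}(1,b)\le1-U_1(1,b)$ and $b\ge1/4$,
$$\mathrm{Rev}(1,b)\le b+4\big(\varepsilon+h+Y(b)\big).\tag{17}$$

**A cheap underbid.** Let $d$ be the least multiple of $h$ exceeding $105\varepsilon+4h$. Then $d\le105(\varepsilon+h)\le1/4$. For $b\in I$ put
$$X(b)=\frac{x_2(1,b+d)-x_2(1,b)}d\ge0.$$
Summing the first inequality in (16) over $a>0$ gives $\sum_{b\in I}Y(b)\le\Delta\varepsilon$. The numerators of $X$ telescope along each of the $d\Delta$ progressions with step $d$. So the second inequality in (16) gives $\sum_{b\in I}X(b)\le4\Delta\varepsilon$. Hence some $b\in I$ has $X(b)+Y(b)\le25\varepsilon$.

Take the values $(1,b+d)$ and the script $(b,\{1,\dots,T\})$. By (2), the gaps of $b$ sum to at most $Td^2X(b)\le25\varepsilon d^2T$. If this were at most $\rho T/2$, the script would be completed. By (17), the regret per round would then be at least $d-104\varepsilon-4h>\varepsilon$, a contradiction. Therefore $25\varepsilon d^2>\rho/2$, which proves (15) and the theorem. ∎
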